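# Disentangling Mixtures of Multi-Node Interventions from Noisy Aggregate Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a mixture of $m$ unknown interventions on a known causal Bayesian network with $n$ nodes. Each intervention may fix any number of nodes, and the mixture is seen only through inexact marginal tables. Earlier guarantees for discrete networks need exact probabilities.

We first show that single-variable marginals can require exponential precision, even for single-node interventions. We then prove that tables over $t=\lfloor\log_2 m\rfloor+1$ nodes and their parents suffice for arbitrary interventions. Suppose each node has an unknown value that no intervention imposes and that has conditional probability at least $\eta$. Then tables of accuracy $\varepsilon\eta^t m^{-O(\log\log m)}$ determine the mixture to error $\varepsilon$, by a deterministic algorithm whose running time is linear in $n$. The order $t$ and the factor $\eta^t$ are optimal. With individual records, recovery takes polynomial time for every fixed $\eta$.

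The main tool is a short form of inclusion–exclusion. It also shows that $n$ sets with $M$ Venn cells have an inclusion–exclusion formula with $M^{O(\log\log n)}$ terms, and that the Möbius function of an $M$-element lattice is at most $M^{O(\log\log M)}$ in absolute value.

## 1 Introduction

### 1.1 Motivation

When different units of a population receive different, unrecorded interventions, the data follow a mixture of interventional distributions. Sinha et al. (2019) asked whether such a mixture can be separated from aggregate statistics. For single-node interventions, they showed that exact single-variable marginals determine the mixing proportions if each node has a value that is never imposed. Kumar and Sinha (2021) named this condition *exclusion*. They extended identifiability to multi-node interventions, using the exact joint distribution.

For estimated probabilities, both papers offer a heuristic and experiments. This leaves open whether the mixture can be recovered from a reasonable amount of data, and whether aggregates are enough.

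**Motivation from analytics reports.** A software release or a marketing campaign usually changes several features at once, and only for some visitors. An analyst can request cross-tabulations of a few features but may have no access to individual records. The counts are subject to sampling error and rounding. The analyst wants to know which features were changed together, and for what share of the traffic.

**Research problem.** Given the network and approximate low-order marginals of the mixture, find the interventions and their proportions.

**Caveat and assumptions.** Identifiability does not imply stability. In Example 1, two very different mixtures satisfy the hypotheses of Sinha et al. and have exponentially close single-variable marginals. We therefore tabulate each variable together with its parents. We also require the excluded values to have probability bounded away from zero. We assume nothing about the sizes of the interventions, their overlaps or the smallest mixing proportion.

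### 1.2 Our contributions

- We recover any mixture of $m$ interventions from tables of order $t=\lfloor\log_2m\rfloor+1$ and accuracy $\varepsilon\eta^tm^{-O(\log\log m)}$ (Theorem 1). The accuracy does not depend on the size or the graph of the network. The order is optimal, and at constant $\varepsilon$ the accuracy is optimal up to its last factor (Example 2).
- For fixed $\eta$, tables compiled from $m^{O(\log\log m)}\varepsilon^{-2}\log(nK)$ samples suffice, where $K$ bounds the number of values of a node (Corollary 1). With individual records, the problem is solvable in polynomial time (Corollary 2).
- We reconstruct any distribution on $m$ binary strings from its noisy low-order marginals, with error amplification $m^{O(\log\log m)}$ (Theorem 2). The best earlier bound we know is $m^{O(\log m)}$.
- We improve the known bounds on inclusion–exclusion formulas and on Möbius functions of lattices (Corollary 3). We do not obtain polynomial accuracy in Theorem 1, and we show that doing so would give a polynomial bound for the lattice problem (Proposition 1).

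### 1.3 Relevant prior work

The closest work is that of Sinha et al. (2019) and Kumar and Sinha (2021). The algorithm in the latter evaluates probabilities of complete assignments, which can be exponentially small in $n$. Kumar, Shiragur and Uhler (2024) give finite-sample guarantees for linear Gaussian models with a fixed number of components.

On a network of independent fair bits, a mixture of interventions is a mixture of subcubes. Chen and Moitra (2019) learn the distribution of such a mixture in time $O_m(n^{O(\log m)})$ at fixed accuracy. Without exclusion the components are not identifiable, and statistical query algorithms cannot avoid this dependence on $n$. Exclusion therefore has a computational role as well as a statistical one.

Our problem is also related to *population recovery*, where a sparse distribution on strings is learned from noisy samples (Dvir et al. 2012). The method of Wigderson and Yehudayoff (2012) uses marginals of logarithmic order and loses a factor $m^{O(\log m)}$. A bound of that form also appears in Lee, Jiang and Sharma (2026, Lemma 5.3). Lovett and Zhang (2015) reduced the complexity of population recovery to $m^{O(\log\log m)}$, and De, Saks and Tang (2016) made it polynomial. Both improvements filter each sample using all its coordinates, so they do not apply to low-order tables.

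Several of our steps adapt known ideas:

- Lemma 1 is a form of inverse probability weighting (Horvitz and Thompson 1952).
- The searches over prefixes follow Kushilevitz and Mansour (1993) and Dvir et al. (2012).
- Splitting on whether a variable is frequent, as in Lemma 2, is familiar from Fredman and Khachiyan (1996).
- Nonnegative polynomials vanishing on a support, as in Lemma 4, are standard in sparse moment problems (de Castro and Gamboa 2012).
- Lemma 5 is a quantitative version of a theorem of Kahle (2010).

### 1.4 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Throughout, $m\ge2$ and $t=\lfloor\log m\rfloor+1$. Running times omit factors polynomial in the bit length of the numbers involved.

The network has variables $X_1,\dots,X_n$ in topological order. Variable $X_i$ takes values in a set $C_i$ with $|C_i|\le K$, has at most $d$ parents, and has known conditional probabilities $P(x_i\mid pa_i)$.

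**Definition 1 (Mixture of interventions).** An intervention is a string $z\in\prod_i(C_i\cup\{*\})$, where $*$ marks an untouched node. Its distribution is
$$P_z(x)=\prod_{i:z_i=*}P(x_i\mid pa_i)\prod_{i:z_i\ne *}\mathbf 1\{x_i=z_i\}.$$
Given a distribution $\pi$ on interventions, draw $Z\sim\pi$ and then $X\sim P_Z$. The law of $X$ is $P_{mix}$. The points in the support of $\pi$ are its *components*.

**Definition 2 (Tables).** The *table* of $S\subseteq[n]$ is the marginal of $P_{mix}$ on the nodes of $S$ and their parents. Its *order* is $|S|$. An estimate of it is *$\tau$-accurate* if its $\ell_1$ error is at most $\tau$. The errors may be adversarial.

**Definition 3 (Subcubes).** A *subcube* of $\{0,1\}^r$ is obtained by fixing some coordinates. Its *width* is the number of fixed coordinates. A *$(w,\gamma)$-oracle* for a distribution $\rho$ returns $\rho(D)$ within $\gamma$ for any subcube $D$ of width at most $w$.

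### 1.5 Organization of the paper

Section 2 states the problem, gives the lower bounds, and reduces the main theorem to a statement about subcubes. Section 3 proves that statement. Section 4 gives the combinatorial consequences, and Section 5 concludes. Supporting proofs are in the appendices.

## 2 Problem statement, assumptions and recovery algorithm

**Problem 1.** We are given the network, a bound $m$ on the number of components, and $\tau$-accurate tables of our choice up to some order. Find $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\varepsilon$.

### 2.1 Stability issues

Single-variable marginals are unstable even in the setting of Sinha et al.

**Example 1.** All variables take values $\pm1$. Let $X_0$ be uniform and put $R_0=X_0$. For $\ell\in[L]$ and $j\in[3]$, let
$$X_{\ell,j}=R_{\ell-1}N_{\ell,j},\qquad R_\ell=X_{\ell,1}X_{\ell,2}X_{\ell,3},$$
where the $N_{\ell,j}$ are independent signs with mean $\theta=0.9$. The $X$ variables form a network with $n=3L+1$ nodes and in-degree at most 3. All conditional probabilities are at least $0.05$, and all means are zero.

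Form a signed combination with weight $c_0$ on $do(X_0=1)$ and weight $c_\ell$ on each $do(X_{\ell,j}=1)$. Let $a_\ell$ be the integral of $R_\ell$ under this combination. Then
$$a_0=c_0,\qquad a_\ell=\theta^3a_{\ell-1}+3\theta^2c_\ell,$$
and the integral of $X_{\ell,j}$ is $\theta a_{\ell-1}+c_\ell$.

Choose $c_\ell=-\theta a_{\ell-1}$. Every $X_{\ell,j}$ now has integral zero, and $a_\ell=-2\theta^3a_{\ell-1}=-1.458\,a_{\ell-1}$. Scale the $n$ weights so that their absolute values sum to one. Then $|c_0|\le1.458^{-L}$.

Use the positive weights for one mixture and the absolute values of the negative weights for another. Complete both with the empty intervention. The mixtures are at $\ell_1$ distance at least 1, and neither imposes the value $-1$. Yet their single-variable marginals agree except at $X_0$, where they differ by $2^{-\Omega(n)}$.

The next example limits what any tables can achieve.

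**Example 2.** Take $t$ independent bits, each with law $p$, where $p(0)=\eta\le1/2$. Let $\pi^+$ set a uniformly random subset of even size to 1, and let $\pi^-$ do the same with odd size. Each has $2^{t-1}\le m$ components, and $\|\pi^+-\pi^-\|_1=2$. Writing $\delta_1$ for the point mass at 1,
$$P^+_{mix}-P^-_{mix}=2^{1-t}(p-\delta_1)^{\otimes t}.$$
This difference has $\ell_1$ norm $2\eta^t$, and all its proper marginals vanish.

So error below 1 cannot be guaranteed from exact tables of order $t-1$. Nor can it be guaranteed from $\eta^t$-accurate tables of any order, since the midpoint of two tables is then valid for both mixtures.

If $m$ is not a power of two, we may also give the empty intervention an extra weight $1-\varepsilon$ in both mixtures, scaling the rest by $\varepsilon$. Error below $\varepsilon$ then requires $\tau<\varepsilon\eta^t$.

### 2.2 Assumptions to ensure stable recovery

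**Assumption 1 (Exclusion with overlap).** For each $i$ there is a value $\alpha_i\in C_i$ such that $\Pr[Z_i=\alpha_i]=0$ and $P(\alpha_i\mid pa_i)\ge\eta$ for all $pa_i$.

The algorithm knows $\eta$ but not the $\alpha_i$. Other conditional probabilities may be zero.

**Theorem 1 (Stable recovery from aggregates).** *There is an absolute constant $c$ such that the following holds with $\kappa(m)=m^{c\log\log(4m)}$. Let $\pi$ have at most $m$ components and satisfy Assumption 1, and let $0<\varepsilon<1$. Given $\tau$-accurate tables of order at most $t$, where*
$$\tau=\varepsilon\eta^t/\kappa(m),$$
*a deterministic algorithm returns $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\varepsilon$. If every component has weight at least $\varepsilon$, the support of $\hat\pi$ is exactly that of $\pi$. The algorithm reads at most $nK\kappa(m)$ tables and takes time $n\,\kappa(m)K^{O((d+1)t)}$.*

**Proof.** We use two results. The first, proved in Appendix A, converts tables of $X$ into marginals of the hidden string $Z$.

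**Lemma 1.** *Under Assumption 1, let $|S|=k\ge1$ and let $\varphi_i:C_i\cup\{*\}\to\{0,1\}$ for $i\in S$. From $\tau$-accurate tables of $S$ and of its single nodes, one can compute $\mathbb E\prod_{i\in S}\varphi_i(Z_i)$ within $9k\tau\eta^{-k}$.*

The case $k=1$ already removes the instability of Example 1. The second result, proved in Section 3, passes from low-order marginals to high-order ones.

**Theorem 2.** *Let $\rho$ be a distribution on $\{0,1\}^r$, $r\le m$, with at most $m$ support points. Given $\gamma>0$ and a $(t,\gamma)$-oracle, a deterministic algorithm estimates the probability of any subcube within $m^{O(\log\log(4m))}\gamma$. It takes time $m^{O(\log\log(4m))}$.*

Put $\xi=\varepsilon/(7m)$. Take a set $W$ of at most $m$ nodes and a pattern $a\in\prod_{i\in W}(C_i\cup\{*\})$. The binary string $(\mathbf 1\{Z_i\ne a_i\})_{i\in W}$ takes at most $m$ values, and Lemma 1 gives a $(t,9t\tau\eta^{-t})$-oracle for its law. If $c$ is large enough, Theorem 2 therefore gives
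$$\Pr[Z_W=a]\ \text{ within }\xi,\qquad\text{whenever }|W|\le m.\tag{1}$$

It remains to find a small set of nodes that tells the components apart. We maintain a set $W$ and a list $\mathcal A$ of patterns on $W$, starting with $W=\emptyset$ and the empty pattern. There are two invariants:

1. Every pattern in $\mathcal A$ has positive probability, and $\mathcal A$ contains every pattern of probability at least $3\xi$.
2. $Z_W$ takes at least $|W|+1$ values.

They imply $|\mathcal A|\le m$ and $|W|\le m-1$.

In each round, use (1) to estimate $\Pr[Z_W=a,Z_i=v]$ for all $a\in\mathcal A$, $i\notin W$ and $v\in C_i\cup\{*\}$. Call $v$ *present* for $(a,i)$ if the estimate is at least $2\xi$. A present value has positive probability, and any value of probability at least $3\xi$ is present.

If some pair $(a,i)$ has two present values, add $i$ to $W$. Replace $\mathcal A$ by all present extensions of its patterns to this node. Both invariants are preserved, so this happens at most $m-1$ times.

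Otherwise stop. For each $a\in\mathcal A$ that has a present value at every $i\notin W$, let $z(a)$ be its extension by those values. Output $z(a)$ with weight equal to the estimate of $\Pr[Z_W=a]$.

Every component $z$ of weight at least $3\xi$ equals $z(z_W)$, because each of its coordinates is present. With exact weights, the output would thus differ from $\pi$ only by moving or deleting the lighter components. Their total mass is at most $3m\xi$. Hence
$$\|\hat\pi-\pi\|_1\le6m\xi+m\xi=\varepsilon.$$
If there are no lighter components, the output strings are exactly the components.

We used (1) at most $O(nKm^2)$ times, and each table has at most $K^{(d+1)t}$ cells. This gives the stated costs. ∎

The next two corollaries are proved in Appendix A. Both assume that $\pi$ is as in Theorem 1.

**Corollary 1 (Sampled tables).** *With probability at least $1-\zeta$, the algorithm succeeds on tables compiled from a single set of*
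$$O\!\left(\kappa(m)^2\,\varepsilon^{-2}\eta^{-2t}\,\bigl(t\log(2nK)+\log(1/\zeta)\bigr)\right)$$
*independent samples of $P_{mix}$.*

**Corollary 2 (Individual records).** *Fix $\eta>0$. Given independent samples of $P_{mix}$ and the ability to evaluate $P(x_i\mid pa_i)$, one can recover $\pi$ within $\varepsilon$ in $\ell_1$, with probability $1-\zeta$, in time polynomial in $n,K,m,1/\varepsilon$ and $\log(1/\zeta)$. No bound on the in-degree is needed.*

## 3 Width reduction and reconstruction algorithm

We prove Theorem 2 by repeatedly widening the subcubes whose probabilities we can estimate. Measured in units of $\log m$, each step roughly squares the width and loses only a polynomial factor. Hence $O(\log\log m)$ steps suffice.

### 3.1 A short inclusion–exclusion

A *signed sum* of subcubes is a sum of their indicator functions with coefficients $\pm1$, repetitions allowed.

**Lemma 2 (Width reduction).** *Let $b,M\ge2$, and let $\mathcal L\subseteq\{0,1\}^r$ have at most $M$ points. On $\mathcal L$, the indicator of any subcube of width at most $b^2\ln M$ equals a signed sum of at most $M^3$ subcubes of width at most $b\ln M$. The sum can be found in time polynomial in $M$ and $r$.*

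**Proof.** After complementing coordinates, the indicator is $\prod_{i\in U}(1-x_i)$ with $|U|\le b^2\ln M$. We multiply in these factors one at a time, starting from the indicator of the whole cube. Write $N(D)=|\mathcal L\cap D|$, and discard any term with $N(D)=0$.

To multiply a term $\pm\mathbf 1_D$ by $1-x_i$, let $D_v=D\cap\{x_i=v\}$ and use
$$\mathbf 1_D\,(1-x_i)=\begin{cases}\mathbf 1_{D_0}&\text{if }N(D_1)>N(D)/b,\\[2pt] \mathbf 1_D-\mathbf 1_{D_1}&\text{otherwise.}\end{cases}$$
Both identities hold everywhere, so the resulting sum is correct on $\mathcal L$.

Consider a surviving term that fixes a set $T$ of coordinates to 1 and a set $H$ to 0. The rule guarantees
$$1\le N(D)\le M\,b^{-|T|}(1-1/b)^{|H|}.\tag{2}$$
Since $1/b\le1-1/b\le e^{-1/b}$, its width $|T|+|H|$ is at most $b\ln M$.

Any two terms separate at some use of the second identity. Therefore
$$\text{some coordinate lies in }T\text{ for one term and outside }T\cup H\text{ for the other.}\tag{3}$$
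In particular, different terms have different sets $T$. By (2), the number of terms at any stage is at most
$$\sum_{T\subseteq U}\bigl(Mb^{-|T|}\bigr)^2=M^2(1+b^{-2})^{|U|}\le M^3.\qquad∎$$

### 3.2 Finding the support

Lemma 2 needs a list containing the support, which we do not have. Listing only the heavy points is not enough, since the signed sum may be large at the light points left out. We instead build a nonnegative function that vanishes exactly on the current list. Reweighting by it exposes a missing point.

Put $\lambda=\ln(2m)$. The following search procedure is proved in Appendix B.

**Lemma 3.** *Let $b\ge4$, and let $\nu$ be a distribution on $\{0,1\}^r$ with $r\le b^2\lambda$. From a $(2b\lambda+1,\,1/(8mb))$-oracle, one can compute a list of at most $(2m)^5$ points that includes every point of mass at least $1/m$. The time is polynomial in $m$ and $r$.*

**Lemma 4 (One widening step).** *Let $4\le b\le m$ and $r\le\min(m,b^2\lambda)$. Let $\rho$ be a distribution on $\{0,1\}^r$ with at most $m$ support points. From $\gamma>0$ and a $(15b\lambda,\gamma)$-oracle, one can compute $\hat\rho$ with $\|\hat\rho-\rho\|_1\le m^{O(1)}\gamma$ in time $m^{O(1)}$. The exponents are absolute constants.*

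**Proof.** Put $M=(2m)^6$. We maintain a list $\mathcal L$ of at most $M$ points, initially empty.

For each $a\in\mathcal L$, Lemma 2 gives a signed sum $p_a$ that equals $\mathbf 1\{x=a\}$ on $\mathcal L$. It has at most $M^3$ terms, each of width at most $6b\lambda$. With $d_H$ denoting Hamming distance, define
$$q(x)=\Bigl(1-\sum_{a\in\mathcal L}p_a(x)\Bigr)^2+\sum_{a\in\mathcal L}p_a(x)^2\,d_H(x,a).$$
Then $q=0$ on $\mathcal L$. Outside $\mathcal L$, every $d_H(x,a)$ is at least 1 and every $p_a(x)$ is an integer. If all the $p_a(x)$ vanish, the first term equals 1. Hence
$$q(x)\ge\max\Bigl\{1,\ \sum_{a\in\mathcal L}|p_a(x)|\Bigr\}\qquad(x\notin\mathcal L).\tag{4}$$

Expanding the products writes $q$ as a signed sum of at most $(1+M^4)^2+rM^7\le Q:=5M^8$ subcubes, each of width at most $12b\lambda+1$. Since $14b\lambda+2\le15b\lambda$, the oracle gives $\mathbb E_\rho[q\mathbf 1_D]$ within $Q\gamma$ for every $D$ of width at most $2b\lambda+1$. Let $\Delta=\mathbb E_\rho q$, and let $\hat\Delta$ be its estimate.

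*Case 1: $\hat\Delta\ge16mbQ\gamma$.* Then $\Delta>0$, and $\nu=q\rho/\Delta$ is a distribution on $\operatorname{supp}\rho\setminus\mathcal L$. Dividing our estimates by $\hat\Delta$ gives $\nu(D)$ within $2Q\gamma/\hat\Delta\le1/(8mb)$. Apply Lemma 3, add its output to $\mathcal L$, and repeat.

Since $\nu$ has a point of mass at least $1/m$, each repetition adds a new point of $\operatorname{supp}\rho$. So this case occurs at most $m$ times, and $|\mathcal L|\le m(2m)^5\le M$ throughout.

*Case 2: $\hat\Delta<16mbQ\gamma$.* Then $\Delta\le17mbQ\gamma$. For $a\in\mathcal L$, let $\hat\rho(a)$ be the estimate of $\mathbb E_\rho p_a$. Set $\hat\rho=0$ elsewhere, and stop.

By (4), the mass outside $\mathcal L$ is at most $\Delta$, and
$$\sum_{a\in\mathcal L}\bigl|\mathbb E_\rho p_a-\rho(a)\bigr|\le\sum_{x\notin\mathcal L}\rho(x)\sum_{a\in\mathcal L}|p_a(x)|\le\Delta.$$
Thus $\|\hat\rho-\rho\|_1\le2\Delta+M^4\gamma=m^{O(1)}\gamma$. ∎

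### 3.3 Proof of Theorem 2

The induction starts from the following lemma, proved in Appendix B.

**Lemma 5.** *Suppose $f:\{0,1\}^r\to\mathbb R$ is negative at fewer than $2^k$ points, and $|\sum_{x\in D}f(x)|\le\gamma$ for every subcube $D$ of width at most $k$. Then $\|f\|_1\le3^r\gamma$.*

Set $b_j=15\cdot2^{2^j}$ and $w_j=15b_j\lambda$, so that $w_0=450\lambda$ and $w_{j+1}=b_j^2\lambda$. We construct oracles of widths $w_0,w_1,\dots$ in turn. To answer a query, we work with the marginal of $\rho$ on the coordinates that the query fixes. This marginal also has at most $m$ support points.

1. **Base case.** On at most $w_0$ coordinates there are $m^{O(1)}$ points and subcubes. By linear programming, find a distribution $\rho'$ within $\gamma$ of all the given estimates of width at most $t$. The true marginal is feasible. Subtracting it from $\rho'$ leaves a function that is negative at no more than $m<2^t$ points. By Lemma 5, the $\ell_1$ error is at most $2\cdot3^{w_0}\gamma=m^{O(1)}\gamma$.

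2. **Induction step.** If $w_j<m$, then $4\le b_j\le m$. Lemma 4 with $b=b_j$ answers a query of width at most $w_{j+1}$ using $m^{O(1)}$ queries of width at most $w_j$. It multiplies the error by $m^{O(1)}$.

After at most $\lceil\log\log m\rceil$ steps we have $w_j\ge m\ge r$. The total time and error amplification are both $m^{O(\log\log(4m))}$. ∎

## 4 Consequences for inclusion–exclusion and lattices

Goaoc et al. (2015) showed that $n$ sets with $M$ Venn cells have an inclusion–exclusion formula with coefficients $\pm1$ and $M^{O(\log^2n)}$ terms. They also showed that $M^{2-o(1)}$ terms can be necessary.

A related question, attributed to Lovász in the exercises of Stanley (2012, Chapter 3), asks how large the Möbius function $\mu(\hat0,\hat1)$ of an $M$-element lattice can be. Subspace lattices give $M^{2-o(1)}$. The best earlier upper bound we know is $M^{O(\log M)}$.

**Corollary 3.** *Let $M\ge3$.*

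1. *Suppose the Venn diagram of $n\ge2$ sets has at most $M$ cells, always counting the cell outside their union. Then the indicator of the union has an inclusion–exclusion formula with coefficients $\pm1$ and at most $M^{3\lceil\log\log n\rceil+2}$ terms.*
2. *Every lattice with $M$ elements satisfies $|\mu(\hat0,\hat1)|\le M^{3\lceil\log\log M\rceil+2}$.*

**Proof.** Let $\mathcal L$ consist of the membership vectors of the cells, including 0. Put $J=\lceil\log\log n\rceil$, and start with $\prod_{i\in[n]}(1-x_i)$. For $j=J-1,\dots,0$, apply Lemma 2 with $b=2^{2^j}$ to the factor $\prod_{i\in H}(1-x_i)$ of each current term.

This leaves at most $M^{3J}$ terms, each with $|H|\le2\ln M$. Multiplying out gives at most $M^2$ monomials per term. By (3), applied at each stage, all these monomials are distinct. Evaluating at 0 shows that the constant term is 1. Subtracting the sum from 1 proves part 1.

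For part 2, apply part 1 to the sets $\{x:x\ge y\}$ with $y\ne\hat0$, and give each element $x$ the weight $\mu(x,\hat1)$. The union has total weight $-\mu(\hat0,\hat1)$. Every intersection has the form $\{x:x\ge y\}$, so its total weight is $\mathbf 1\{y=\hat1\}$. ∎

Conversely, a better accuracy in Theorem 1 would give a better lattice bound.

**Proposition 1.** *Suppose the error guarantee of Theorem 1 holds with $\kappa'(m)$ in place of $\kappa(m)$, even with unlimited computation. Then every $m$-element lattice satisfies $|\mu(\hat0,\hat1)|\le8m^2\kappa'(m)$.*

**Proof.** Take independent fair bits $X_y$ indexed by the lattice, each with law $p$. Associate with each element $x$ the intervention that sets $X_y=1$ for all $y\le x$. Assumption 1 holds with $\eta=1/2$.

The function $f(x)=\mu(x,\hat1)$ sums to zero. Its normalized positive and negative parts are therefore two mixtures at $\ell_1$ distance 2. Their tables on a set $S$ differ by
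$$\frac{2}{\|f\|_1}\sum_{T\subseteq S}\Bigl(\sum_{x\ge\bigvee T}f(x)\Bigr)\,(\delta_1-p)^{\otimes T}\otimes p^{\otimes(S\setminus T)}.$$
Each summand has $\ell_1$ norm at most 1. For $|S|\le t$, the midpoint of the two tables is thus $(2^t/\|f\|_1)$-accurate for both mixtures.

Success with $\varepsilon=1/2$ forces $2^t/\|f\|_1>2^{-t-1}/\kappa'(m)$. Since $2^t\le2m$, we get $|\mu(\hat0,\hat1)|\le\|f\|_1<8m^2\kappa'(m)$. ∎

## 5 Conclusion and future work

Under exclusion and overlap, a mixture of arbitrary multi-node interventions can be recovered from noisy aggregates of the smallest possible order. For fixed $\eta$, $d$ and $K$, the required precision and the running time are within a factor $m^{O(\log\log m)}$ of polynomial. We have not optimized the constants in the exponents, and they are too large for practical use.

The main open question is whether $\kappa(m)$ can be made polynomial. By Proposition 1, this would give a polynomial bound for Lovász's problem. It would also be useful to know which guarantees survive in networks with hidden confounders.

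## Appendix A: Proofs from Section 2

**Proof of Lemma 1.** Given $Z$ and $X_{<i}$, the variable $X_i$ has law $P(\cdot\mid pa_i)$ if $Z_i=*$, and equals $Z_i$ otherwise.

*Choosing a nearly excluded value.* For $\alpha\in C_i$, define the score
$$s_{i,\alpha}(x)=\begin{cases}\mathbf 1\{x_i=\alpha\}/P(\alpha\mid pa_i)&\text{if }P(\alpha\mid pa_i)\ge\eta,\\ 1+1/\eta&\text{otherwise.}\end{cases}$$
It is bounded by $2/\eta$, so the table of $\{i\}$ gives its mean within $2\tau/\eta$. Let $\hat\alpha_i$ minimize the estimated mean. Put
$$\bar p_i=\max\{P(\hat\alpha_i\mid pa_i),\eta\},\qquad B_i=\{Z_i=\hat\alpha_i\}\cup\{P(\hat\alpha_i\mid pa_i)<\eta\}.$$

Consider the conditional mean of $s_{i,\hat\alpha_i}-\mathbf 1\{Z_i=*\}$ given $Z$ and $X_{<i}$. It is zero outside $B_i$ and at least $1/\bar p_i$ on $B_i$. For the value $\alpha_i$ of Assumption 1, the same calculation gives $\mathbb E s_{i,\alpha_i}=\Pr[Z_i=*]$. The choice of $\hat\alpha_i$ therefore implies
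$$\Pr[B_i]\le\mathbb E[\mathbf 1_{B_i}/\bar p_i]\le4\tau/\eta.\tag{5}$$

*Removing the mechanism.* Define
$$\psi_i(x)=\begin{cases}\varphi_i(x_i)&\text{if }x_i\ne\hat\alpha_i,\\[2pt] \bigl(\varphi_i(*)-\sum_{\beta\ne\hat\alpha_i}P(\beta\mid pa_i)\varphi_i(\beta)\bigr)/\bar p_i&\text{if }x_i=\hat\alpha_i.\end{cases}$$
This depends only on node $i$ and its parents, and $|\psi_i|\le1/\bar p_i\le1/\eta$. Direct substitution gives
$$\mathbb E[\psi_i\mid Z,X_{<i}]=\varphi_i(Z_i)\qquad\text{outside }B_i.\tag{6}$$
On $B_i$, the two sides differ by at most $2/\bar p_i$.

In $\mathbb E\prod_{i\in S}\psi_i$, replace each $\psi_i$ by $\varphi_i(Z_i)$, in decreasing order of $i$. When $i$ is replaced, the other factors are functions of $(Z,X_{<i})$, and their product is at most $\eta^{-(k-1)}$ in absolute value. By (5) and (6), each replacement changes the expectation by at most $8\tau\eta^{-k}$.

Finally, the table of $S$ gives $\mathbb E\prod_{i\in S}\psi_i$ within $\tau\eta^{-k}$. The total error is at most $9k\tau\eta^{-k}$. ∎

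**Proof of Corollary 1.** The algorithm uses the tables only to average the scores $s_{i,\alpha}$ and products of at most $t$ functions $\psi_i$. It needs each average within $\tau$ times the stated bound on the function.

Each $\varphi_i$ that occurs is the indicator of one symbol or of its complement. Over all possible choices of the $\hat\alpha_i$, there are therefore $(2nK)^{O(t)}$ such functions. Hoeffding's inequality and a union bound control all of them at once, which also covers the adaptive choices. ∎

**Proof of Corollary 2.** We use Theorem 1.1 of De, Saks and Tang (2016), which says the following. Fix $\theta>0$. Suppose strings are drawn from a distribution on $\{0,1\}^r$ with at most $m$ support points, and each bit is then flipped independently with probability $(1-\theta)/2$. The probability of any given string can be estimated within $\xi$, with success probability at least $2/3$, in time polynomial in $r,m,1/\xi$.

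Let $N_0$ bound the number of samples this uses when $r\le m$, $\xi=\varepsilon/(7m)$ and $\theta=\eta/3$. From a preliminary sample of polynomial size, choose the $\hat\alpha_i$ so that (5) holds with $\tau=\eta/(40mN_0)$. This can be done with failure probability at most $\zeta/2$.

It now suffices to implement (1). Take $\varphi_i(v)=\mathbf 1\{v\ne a_i\}$ for $i\in W$. From a fresh record $X$, draw conditionally independent bits $Y_i$ with
$$\Pr[Y_i=1\mid X]=\tfrac12+\theta\bigl(\psi_i(X)-\tfrac12\bigr)\in[0,1].$$
Condition on $Z$, $X_{<i}$ and the earlier bits of $Y$. Outside $B_i$, equation (6) says that $Y_i$ has the law of $\varphi_i(Z_i)$ flipped with probability $(1-\theta)/2$.

Coupling one bit at a time shows that $Y$ is within total variation distance $\sum_{i\in W}\Pr[B_i]\le1/(10N_0)$ of an ideal noisy sample. Run on $N_0$ such strings, the cited algorithm estimates the mass of the zero string, which is $\Pr[Z_W=a]$. It succeeds with probability at least $2/3-1/10>1/2$. Taking medians of repeated runs makes all $O(nKm^2)$ estimates correct, except with probability $\zeta/2$. ∎

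## Appendix B: Proofs from Section 3

**Proof of Lemma 3.** We grow a tree of prefixes. Each node carries a subcube $D$ that fixes some coordinates of its prefix to their values in that prefix. The root carries the whole cube.

To extend a node to coordinate $i$, let $D_v=D\cap\{x_i=v\}$. Obtain estimates $u$ of $\nu(D)$ and $u_v$ of $\nu(D_v)$. For each $v$ with $u_v\ge3/(4m)$, create a child whose prefix ends in $v$. This child *keeps* $D$ if $u_{1-v}\le u/b$, and carries $D_v$ otherwise. Output the prefixes of length $r$.

A point of mass at least $1/m$ lies in the subcube of each of its prefixes, so it survives to the output. Also, every node has $\nu(D)\ge1/(2m)$. The oracle error is therefore at most $\nu(D)/(4b)$.

*Width.* If a child carries $D_v$, then $\nu(D_{1-v})\ge\nu(D)/(2b)$. Each fixed coordinate thus multiplies the mass by at most $1-1/(2b)$. So every node has width at most $2b\lambda$, and every query has width at most $2b\lambda+1$.

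*Size.* If child $v$ keeps $D$, then $\nu(D_{1-v})\le3\nu(D)/(2b)$. Since $b\ge4$, at most one child keeps $D$. Whether or not one does, the squared masses of the children sum to at most $(1+3/b^2)\nu(D)^2$.

At any level, the squared masses therefore sum to at most $e^{3r/b^2}\le(2m)^3$. Each is at least $(2m)^{-2}$, so the level has at most $(2m)^5$ nodes. ∎

**Proof of Lemma 5.** We use induction on $r$. If $r=0$ or $k=0$, then $\|f\|_1=|\sum_xf(x)|\le\gamma$.

Otherwise, let $f_0$ and $f_1$ be the restrictions of $f$ to the two values of the last coordinate. One of them, say $f_1$, is negative at fewer than $2^{k-1}$ points, so it satisfies the hypothesis with $k-1$. The sum $f_0+f_1$ satisfies the hypothesis with $k$. Therefore
$$\|f\|_1\le\|f_0+f_1\|_1+2\|f_1\|_1\le3\cdot3^{r-1}\gamma.\qquad∎$$
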